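# A Short Proof of the Convergence Rates of Kernel Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are expensive, unlabeled inputs can still guide learning through a penalty on gradients. Cabannes (2022) gives convergence rates for a low-rank kernel implementation of this idea. Yet the proof is long and rests on concentration inequalities for operators. In this paper, we derive the theorem from Pythagoras' identity and one elementary sampling inequality, used twice. The argument covers every choice of parameters, needs no clipping of the estimator, and removes the logarithms from the bound. We also give a short proof of the exponential rates for label disambiguation found in the same thesis.

## 1 Introduction

Partial supervision replaces a label with a set of candidates. Semi-supervised learning is the extreme case where that set is either a singleton or the whole output space. The thesis of Cabannes (2022) names its framework for partial supervision as its main contribution.

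The thesis collects several papers and does not single out one theorem. Its part on partial supervision ends with the theorem "Convergence rates" of the chapter "Laplacian Regularization", first published by Cabannes et al. (2021b). This result has the longest proof of that part, and we take it as the main theorem.

The same part contains two other rates. The first, in $n^{-1/4}$, is deduced from Ciliberto et al. (2016), and we do not revisit it. The second is the exponential rate that the thesis offers as an improvement on the first (Cabannes et al., 2021a), and we reprove it as well.

**Paper organization.** Section 2 describes the estimator. Section 3 states the main theorem and outlines its proof. Section 4 treats disambiguation. Complete proofs are in the appendix.

**Contributions.**

- We prove the main theorem without operator or vector Bernstein inequalities, resolvent expansions, Cordes' inequality, or results on Nyström approximation. The probabilistic tools are a binomial tail bound and a fourth moment.
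- We obtain a slightly sharper statement, with $1/p$ in place of $\log(p)/p$, where $p$ is the rank of the approximation.
- We prove the exponential rates for disambiguation without a surrogate problem or a calibration lemma.

**Related work.** To our knowledge, the proof of Cabannes et al. (2021b), reproduced in the thesis, is the only earlier proof of the main theorem. It relies on the operator Bernstein inequality of Minsker (2017) and on the Nyström analysis of Rudi et al. (2015). Later work addresses neighboring problems. Pillaud-Vivien and Bach (2023) and Cabannes and Bach (2024) estimate the spectrum of the Laplacian, and Brogat-Motte et al. (2026) study regression with differential observations. Closest in spirit, Mourtada and Rosasco (2022) remove matrix concentration from the analysis of ridge regression. Their exchangeability argument concerns an estimator with no gradient penalty and no random subspace constraint.

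Our ingredients have classical sources. The projection argument is that of Céa (1964). Applying a sampling inequality both to a regularized fit and to an interpolation residual is customary in scattered data approximation (Wendland and Rieger, 2005). Our sampling inequality is a relative, without logarithms, of the optimistic rates of Srebro et al. (2010), and its proof uses level sets in the manner of Bourgain (2014). Entropy bounds like our Lemma 4 go back to Carl et al. (1988). We prove that lemma by greedy interpolation (Schaback and Wendland, 2000), counting steps as Zhang (2002) does with the perceptron.

## 2 Laplacian regularization

In this section, we recall the setting of the thesis and write its estimator as the solution of a linear equation.

### 2.1 Setting

Let $(X,Y)\sim\rho$ have compact support in $\mathbb R^d\times\mathbb R$. Thus $|Y|\le c_{\mathcal Y}$, and $X$ lies in a closed ball $B$ of radius $R\ge1$. The target is $g(x)=\mathbb E[Y\mid X=x]$, and errors are measured in $L^2=L^2(\rho_{\mathcal X})$. Given independent copies $(X_i,Y_i)$, we observe $X_1,\dots,X_n$ and the first $n_\ell\le n$ labels.

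Let $k$ be a twice continuously differentiable kernel, with reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$. Then $k_x=k(x,\cdot)$ and its derivatives $\partial_jk_x$ in $x$ belong to $\mathcal H$, and every $u\in\mathcal H$ satisfies (Zhou, 2008)
$$u(x)=\langle u,k_x\rangle,\qquad \partial_ju(x)=\langle u,\partial_jk_x\rangle .$$
Let $\kappa^2$ bound both $\|k_x\|^2$ and $\sum_j\|\partial_jk_x\|^2$ on $B$. Define
$$\Sigma=\mathbb E[k_X\otimes k_X],\qquad L=\sum_{j=1}^d\mathbb E[\partial_jk_X\otimes\partial_jk_X],\qquad \hat b=\frac1{n_\ell}\sum_{i\le n_\ell}Y_ik_{X_i}.$$
We write $\hat\Sigma,\hat L$ for the empirical versions of $\Sigma,L$ on $X_1,\dots,X_n$, and $\|u\|_m^2=\frac1m\sum_{i\le m}u(X_i)^2$. The diffusion operator $\mathcal L$ is the self-adjoint operator on $L^2$ associated with the form $\mathbb E[\nabla u(X)\cdot\nabla v(X)]$.

### 2.2 The estimator

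Fix $\lambda,\mu>0$ and set $\tau=\lambda\mu$. The *empirical energy* is the inner product
$$\langle u,v\rangle_E=\langle u,(\hat\Sigma+\lambda\hat L+\tau)v\rangle,\qquad\text{so that}\qquad \|u\|_E^2\ge\|u\|_n^2+\tau\|u\|^2 .$$
Let $\mathcal H_p=\operatorname{Span}\{k_{X_i}\}_{i\le p}$. The thesis takes $p\le n$. Larger values, using additional independent inputs, require no change below.

The algorithm of the thesis computes a basis $(u_i)$ of $\mathcal H_p$ with $\langle u_i,(\hat L+\mu)u_j\rangle=\delta_{ij}$ and $\langle u_i,\hat\Sigma u_j\rangle=\nu_i\delta_{ij}$. With the Tikhonov filter of its theorem, it returns
$$\hat g_p=\sum_i(\nu_i+\lambda)^{-1}\langle\hat b,u_i\rangle u_i .$$
Since $\langle u_i,u_j\rangle_E=(\nu_i+\lambda)\delta_{ij}$, this is the unique $\hat g_p\in\mathcal H_p$ such that
$$\langle\hat g_p,v\rangle_E=\langle\hat b,v\rangle\qquad\text{for all }v\in\mathcal H_p. \tag{1}$$

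## 3 Statistical analysis

In this section, we state the main theorem and the inequality that drives its proof. The assumptions are those of the thesis.

**Assumption 1 (Source condition).** The target $g$ is a finite linear combination of eigenfunctions of $\mathcal L$.

**Assumption 2 (Approximation condition).** Every eigenfunction of $\mathcal L$ lies in $\mathcal H$.

**Assumption 3 (Eigenvalue decay).** We have $L\preceq c\,\Sigma^a$ for some $c>0$ and $a\in[0,1]$.

We use the first two assumptions only through the following consequence: $g\in\mathcal H$, the function $w=\mathcal Lg$ is bounded, and
$$\mathbb E[\nabla g(X)\cdot\nabla u(X)]=\mathbb E[w(X)u(X)]\qquad\text{for all }u\in\mathcal H. \tag{2}$$
The variance parameter is $\sigma_\ell^2=c_{\mathcal Y}^2\operatorname{Tr}\Sigma$, the value it takes in the analysis of the thesis.

### 3.1 Convergence rates

**Theorem 1 (Convergence rates).** *Under Assumptions 1–3, there is a constant $C$, independent of $n,n_\ell,p,\lambda,\mu$, such that*
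$$\mathbb E\|\hat g_p-g\|_{L^2}^2\le C\left(\lambda^2+\lambda\mu+\frac{\sigma_\ell^2n_\ell^{-1}+n_\ell^{-2}+n^{-1}}{\lambda\mu}+\frac1p+\frac{\lambda}{p^a}\right). \tag{3}$$
*In particular, suppose that $a>0$ and that $n_\ell/n$ is fixed. Take $\lambda=\lambda_0n^{-1/4}$, $\mu=\mu_0n^{-1/4}$ and $p\ge p_0n^s$, with $\lambda_0,\mu_0,p_0>0$ and $s=\max(1/2,1/(4a))$. Then, for some $C'$ independent of $n$,*
$$\mathbb E\|\hat g_p-g\|_{L^2}^2\le C'\big(n^{-1/2}+\sigma_\ell^2n_\ell^{-1/2}\big). \tag{4}$$

The thesis has $\log(p)/p$ and $\lambda(\log(p)/p)^a$ as the last two terms of (3), which presumes $p\ge2$. It takes $p=p_0n^s\log n$ in (4). Both of its claims therefore follow from Theorem 1.

**Lemma 2 (Sampling inequality).** *There are random variables $V_m=V_m(X_1,\dots,X_m)\ge0$ with $\sup_m\mathbb EV_m^2<\infty$ such that, almost surely, for all $u\in\mathcal H$,*
$$\|u\|_{L^2}^2\le32\,\|u\|_m^2+\frac{V_m}{m}\|u\|^2 .$$

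*Sketch for Theorem 1 (full proof in Appendices A and B).* With $m=n$, Lemma 2 reduces the problem to bounding $\|\hat g_p-g\|_E$. By Pythagoras, this error has two parts. The first is the residual of $g$ in equation (1), which is controlled by two sample means. The second is the distance from $g$ to $\mathcal H_p$. The interpolation error of $g$ vanishes at $X_1,\dots,X_p$, so Lemma 2 with $m=p$ controls that distance.

### 3.2 Discussion

Operator concentration is informative once $n\lambda\mu\gtrsim\log n$, and it fails on an exceptional event. The original proof handles that event by clipping $\hat g_p$ to $[-c_{\mathcal Y},c_{\mathcal Y}]$. It also leaves a term of order $(\lambda\mu)^{-1}\exp(-c'n\lambda\mu)$, which the stated bound does not absorb when $n\lambda\mu$ stays constant. Lemma 2 has no exceptional event and no logarithm, so we obtain the theorem for the estimator and the range of parameters in which it was stated.

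In exchange, the constant in Lemma 2 depends on $R$ and $d$. For fixed $\kappa$ and $R$, the proof gives $(\mathbb EV_m^2)^{1/2}=O(d^3)$, so no exponential dependence on the dimension is introduced.

## 4 Disambiguation of partial labels

In this section, which is independent of the previous ones, we turn to the exponential rates of the thesis.

Let $\mathcal X$ be a compact metric space and $\mathcal Y$ a finite set. Let $\ell:\mathcal Y^2\to[0,\ell_\infty]$ vanish exactly on the diagonal, with $\ell_\infty=\max\ell$. We observe $n$ independent copies $(X_i,S_i)$ of a pair $(X,S)$ with $S\subset\mathcal Y$.

Let $N(x)$ index the $K$ nearest neighbors of $x$ in the sample. As in the thesis, ties are excluded, so $i\in N(X_i)$. The algorithm is
$$(\hat y_i)\in\operatorname*{arg\,min}_{y\in\prod_iS_i}\ \min_{z\in\mathcal Y^n}\sum_{i\le n}\sum_{j\in N(X_i)}\ell(z_i,y_j),\qquad f_n(x)\in\operatorname*{arg\,min}_{z\in\mathcal Y}\sum_{j\in N(x)}\ell(z,\hat y_j). \tag{5}$$

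**Assumption 4 (Non-ambiguity).** For some $\eta<1$, each $x$ in the support of $X$ has a label $y_x$ with $\mathbb P(y_x\in S\mid X=x)=1$ and $\mathbb P(z\in S\mid X=x)\le\eta$ for $z\ne y_x$.

**Assumption 5 (Separated classes).** For some $h,\pi>0$, each open ball of radius $h$ centered in the support has mass at least $\pi$, and $y_x$ is constant on its intersection with the support.

The thesis writes $\ell(z,y)=\langle\psi(z),\varphi(y)\rangle$ with $\|\psi\|\le c_\psi$ and $\|\varphi\|\le c_\varphi$. It assumes that $x\mapsto\varphi(y_x)$ is Lipschitz and that small balls have a minimal mass. Because $\varphi$ is injective and $\mathcal Y$ is finite, distinct classes are then a positive distance apart. Hence Assumption 5 holds, with $\pi$ the constant denoted there by $p$. The excess risk of $f_n$ is $\mathbb E\,\ell(f_n(X),y_X)$.

**Theorem 3 (Exponential convergence rates).** *Under Assumptions 4 and 5, if $1\le K<n\pi/4$, then*
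$$\mathbb E\,\ell(f_n(X),y_X)\le\ell_\infty\Big((n+1)e^{-n\pi/4}+2(|\mathcal Y|-1)\eta^K\Big).$$

Since $\ell_\infty\le c_\psi c_\varphi$, this implies the bound $8c_\psi c_\varphi\big((n+1)e^{-n\pi/16}+|\mathcal Y|\eta^K\big)$ of the thesis. It decays exponentially when $K$ is proportional to $n$.

The proof is in Appendix C. It keeps the original observation that the objective in (5) vanishes when neighborhoods do not mix classes. A direct comparison of losses replaces the surrogate analysis.

## 5 Conclusion

In this paper, we analyzed kernel Laplacian regularization in the empirical energy norm, where the estimator is an orthogonal projection. A single sampling inequality then accounts for both generalization and low-rank approximation. The argument uses the linear equation (1), so it concerns the Tikhonov filter, as does the original theorem. We leave other spectral filters open.

# Appendix

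We write $\lesssim$ for inequalities up to a constant that depends only on $\rho$, $k$ and the constants in the assumptions. We use twice the following bound: if $W$ is binomial with parameters $(m,q)$, then
$$\mathbb Ee^{-W}=\big(1-(1-e^{-1})q\big)^m\le e^{-mq/2}. \tag{6}$$

## A Sampling inequality

Dividing $k$ by $\kappa^2$ only rescales the norm of $\mathcal H$, so we assume $\kappa=1$ in this section. By the mean value inequality,
$$\|k_x\|\le1,\qquad\|k_x-k_y\|\le|x-y|\qquad\text{for }x,y\in B .$$
We use the usual volume bound. For $0<\varepsilon\le4r$, a Euclidean ball of radius $r$ and dimension $N$ contains at most $(4r/\varepsilon)^N$ points at mutual distances greater than $\varepsilon$. It therefore has an $\varepsilon$-net of at most that size.

### A.1 Covering the unit ball

**Lemma 4 (Covering).** *Let $\gamma=2d/(d+2)<2$. For $t\in(0,1]$, there is a finite set $\mathcal N_t\subset\mathcal H$ with $\log|\mathcal N_t|\lesssim t^{-\gamma}\log(2/t)$ such that every $u$ with $\|u\|\le1$ satisfies $\sup_B|u-v|\le3t$ for some $v\in\mathcal N_t$.*

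*Proof.* Fix a $t$-net $G$ of $B$ with at most $(4R/t)^d$ points. We interpolate $u$ greedily, starting from $r_0=u$. While some point of $G$ satisfies $|r_j|>t$, call it $x_{j+1}$, and let $r_{j+1}$ be the component of $u$ orthogonal to $k_{x_1},\dots,k_{x_{j+1}}$. Then $r_j$ vanishes at $x_1,\dots,x_j$, and $\sum_j\|r_j-r_{j+1}\|^2\le1$ by Pythagoras.

Put $\delta=4Rt^{2/(d+2)}$. If $x_{j+1}$ is within $\delta$ of an earlier point $x_i$, then
$$t<|r_j(x_{j+1})|=|\langle r_j-r_{j+1},k_{x_{j+1}}-k_{x_i}\rangle|\le\delta\|r_j-r_{j+1}\| .$$
There are thus at most $\delta^2/t^2=16R^2t^{-\gamma}$ such steps. The other steps select points at mutual distances greater than $\delta$, so there are at most $(4R/\delta)^d=t^{-\gamma}$ of them. The process stops within $N=\lfloor(1+16R^2)t^{-\gamma}\rfloor$ steps.

The last residual $r$ is $1$-Lipschitz on $B$ and bounded by $t$ on $G$, hence bounded by $2t$ on $B$. The projection $u-r$ lies in the unit ball of one of at most $|G|^N$ spaces, each spanned by $N$ features $k_x$ with $x\in G$. Let $\mathcal N_t$ be the union of $t$-nets of these unit balls. It has the required accuracy, and
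$$\log|\mathcal N_t|\le N\big(d\log(4R/t)+\log(4/t)\big).\qquad\square$$

### A.2 Proof of Lemma 2

By homogeneity, assume $\|u\|=1$, so that $|u|\le1$ on $B$. Let $\hat\rho$ be the empirical measure of $X_1,\dots,X_m$.

**One level.** For $j\ge1$, let $\mathcal A_j$ be the family of sets $\{x\in B:|v(x)|>\frac34 2^{-j}\}$ with $v\in\mathcal N_{2^{-j}/12}$. By Lemma 4, some $A\in\mathcal A_j$ satisfies, within $B$,
$$\{|u|>2^{-j}\}\subset A\subset\{|u|>2^{-j-1}\}.$$
Define $Z_j=\max_{A\in\mathcal A_j}\big(m\rho_{\mathcal X}(A)/2-m\hat\rho(A)\big)_+$, which does not depend on $u$. Then
$$\rho_{\mathcal X}(|u|>2^{-j})\le2\hat\rho(|u|>2^{-j-1})+2Z_j/m. \tag{7}$$
By (6), Markov's inequality and a union bound, $\mathbb P(Z_j>\log|\mathcal A_j|+z)\le e^{-z}$ for $z\ge0$. Hence
$$(\mathbb EZ_j^2)^{1/2}\le\log|\mathcal A_j|+\sqrt2\lesssim j\,2^{\gamma j}.$$

**Summing the levels.** For $|y|\le1$, summing a geometric series gives
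$$\frac{y^2}3\le\sum_{j\ge1}4^{-j}\,\mathbf 1_{|y|>2^{-j}}\le\frac{4y^2}3 .$$
Multiply (7) by $3\cdot4^{-j}$ and sum over $j$. This yields
$$\|u\|_{L^2}^2\le32\|u\|_m^2+\frac{V_m}m,\qquad V_m=6\sum_{j\ge1}4^{-j}Z_j .$$
By Minkowski's inequality, $(\mathbb EV_m^2)^{1/2}\lesssim\sum_jj\,2^{-(2-\gamma)j}$. This sum is finite and does not depend on $m$. $\square$

## B Proof of Theorem 1

For a real random variable $W$, write $[\![W]\!]=(\mathbb EW^2)^{1/2}$. Let $\mathcal B$ be the quantity in parentheses in (3). Lemma 2 with $m=n$ gives
$$\|u\|_{L^2}^2\le(32+V_n)\max\Big(1,\frac1{n\tau}\Big)\|u\|_E^2\qquad\text{for all }u\in\mathcal H. \tag{8}$$

### B.1 Reduction to $n\tau\ge1$

Suppose $n\tau<1$. Taking $v=\hat g_p$ in (1) and applying Cauchy–Schwarz,
$$\|\hat g_p\|_E^2=\frac1{n_\ell}\sum_{i\le n_\ell}Y_i\,\hat g_p(X_i)\le c_{\mathcal Y}\sqrt{n/n_\ell}\;\|\hat g_p\|_E .$$
Hence (8) gives $\mathbb E\|\hat g_p\|_{L^2}^2\lesssim c_{\mathcal Y}^2/(n_\ell\tau)\lesssim\sigma_\ell^2/(n_\ell\tau)$. Here we may assume $\operatorname{Tr}\Sigma>0$, since otherwise every element of $\mathcal H$ is zero in $L^2$. Also $\|g\|_{L^2}^2\lesssim1<1/(n\tau)$, so (3) holds.

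From now on, $n\tau\ge1$. In particular,
$$\frac{(1+\lambda)^2}{n\tau}\le\frac2{n\tau}+2\lambda^2\lesssim\mathcal B,\qquad\frac{1+\lambda}{\sqrt n}\le\tau+\frac{(1+\lambda)^2}{n\tau}\lesssim\mathcal B. \tag{9}$$

### B.2 Risk decomposition

Let $\Pi$ be the projection onto $\mathcal H_p$ that is orthogonal for $\langle\cdot,\cdot\rangle_E$, and let $z=\hat g_p-\Pi g\in\mathcal H_p$. By Pythagoras,
$$\|\hat g_p-g\|_E^2=\|z\|_E^2+\|g-\Pi g\|_E^2. \tag{10}$$
We show that both terms have $[\![\cdot]\!]\lesssim\mathcal B$.

### B.3 Estimation term

Set
$$\zeta(x)=\big(g(x)-\lambda w(x)\big)k_x+\lambda\sum_j\partial_jg(x)\,\partial_jk_x,\qquad \xi=\hat b-\frac1n\sum_{i\le n}\zeta(X_i).$$
By (1) and the definition of $\Pi$,
$$\|z\|_E^2=\langle\hat b,z\rangle-\langle g,z\rangle_E=\langle\xi,z\rangle-\frac\lambda n\sum_{i\le n}w(X_i)z(X_i)-\tau\langle g,z\rangle .$$
Since $\|z\|_n\le\|z\|_E$ and $\sqrt\tau\|z\|\le\|z\|_E$, we obtain
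$$\|z\|_E\le\frac{\|\xi\|}{\sqrt\tau}+\lambda\|w\|_\infty+\sqrt\tau\|g\|. \tag{11}$$

By (2), both $\zeta(X)$ and $Yk_X$ have mean $\mathbb E[g(X)k_X]$. Thus $\xi$ is a difference of two centered sample means.

Consider independent, identically distributed, centered vectors $U_i$ with $\|U_i\|\le M$ and $\mathbb E\|U_i\|^2\le\sigma^2$. In the expansion of $\mathbb E\|\sum_iU_i\|^4$, every term in which some index appears exactly once vanishes. Hence
$$\mathbb E\Big\|\frac1m\sum_{i\le m}U_i\Big\|^4\le\frac{3\sigma^4}{m^2}+\frac{M^2\sigma^2}{m^3}\le3\Big(\frac{\sigma^2}m+\frac{M^2}{m^2}\Big)^2 .$$
We have $\mathbb E\|Yk_X\|^2\le\sigma_\ell^2$, $\|Yk_X\|\lesssim1$ and $\|\zeta(X)\|\lesssim1+\lambda$. Applying the last display to each of the two means gives
$$[\![\,\|\xi\|^2\,]\!]\lesssim\frac{\sigma_\ell^2}{n_\ell}+\frac1{n_\ell^2}+\frac{(1+\lambda)^2}n .$$
With (11) and (9), this proves $[\![\,\|z\|_E^2\,]\!]\lesssim\mathcal B$.

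### B.4 Low-rank approximation

Let $e$ be the component of $g$ orthogonal to $\mathcal H_p$ for the inner product of $\mathcal H$. Then $\|e\|\le\|g\|$, and $e(X_i)=\langle e,k_{X_i}\rangle=0$ for $i\le p$. Lemma 2 with $m=p$ gives
$$\langle e,\Sigma e\rangle=\|e\|_{L^2}^2\le\|g\|^2V_p/p .$$
By Assumption 3 and Hölder's inequality in an eigenbasis of $\Sigma$,
$$\langle e,Le\rangle\le c\,\langle e,\Sigma e\rangle^a\|e\|^{2-2a}\le c\,\|g\|^2(V_p/p)^a .$$

Let $\Delta=\|\hat\Sigma+\lambda\hat L-\Sigma-\lambda L\|_{\mathrm{HS}}$. This is the deviation of a mean of $n$ independent operators, each of Hilbert–Schmidt norm at most $\kappa^2(1+\lambda)$. Variances add, so $[\![\Delta]\!]\le\kappa^2(1+\lambda)/\sqrt n$. Because $g-e\in\mathcal H_p$,
$$\|g-\Pi g\|_E^2\le\|e\|_E^2\le\|g\|^2\Big(\frac{V_p}p+c\lambda\frac{V_p^a}{p^a}+\Delta+\tau\Big).$$
Using $V_p^a\le1+V_p$ and (9), we get $[\![\,\|g-\Pi g\|_E^2\,]\!]\lesssim\mathcal B$.

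### B.5 Ending the proof

By (8), (10) and Cauchy–Schwarz,
$$\mathbb E\|\hat g_p-g\|_{L^2}^2\le[\![32+V_n]\!]\;[\![\,\|\hat g_p-g\|_E^2\,]\!]\lesssim\mathcal B .$$
This is (3). No independence between $V_n$, $V_p$, $\xi$ and $\Delta$ was needed.

Under the choices made for (4), both $\lambda^2$ and $\lambda\mu$ are of order $n^{-1/2}$. The third term of $\mathcal B$ is $O(\sigma_\ell^2n_\ell^{-1/2}+n^{-1/2})$. The last two terms are $O(n^{-1/2})$ because $s\ge1/2$ and $as\ge1/4$. This proves (4). $\square$

## C Proof of Theorem 3

**Neighborhoods do not mix classes.** Let $X_0$ be the test input. Let $\Omega$ be the event that, for every $0\le i\le n$, the open ball of radius $h$ around $X_i$ contains at least $K$ of the points $X_1,\dots,X_n$. Each of these counts stochastically dominates a binomial variable with parameters $(n,\pi)$. By (6) and a union bound,
$$\mathbb P(\Omega^c)\le(n+1)e^{K-n\pi/2}\le(n+1)e^{-n\pi/4}.$$
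We now condition on inputs $X_0,\dots,X_n$ for which $\Omega$ holds. By Assumption 5, every neighbor of $X_i$ has label $y_{X_i}$.

**Few labels are wrong.** The choice $y_i=z_i=y_{X_i}$ makes the first objective in (5) vanish, so it also vanishes at $(\hat y_i)$. Thus $\hat y_j$ is constant over $j\in N(X_i)$, and $\hat y_i\in\bigcap_{j\in N(X_i)}S_j$ for $1\le i\le n$. The sets $S_j$ are independent given the inputs. By Assumption 4 and a union bound over wrong labels, the event $\hat y_i\ne y_{X_i}$ has conditional probability at most $(|\mathcal Y|-1)\eta^K$.

**The loss is controlled by the wrong labels.** Write $y=y_{X_0}$ and $f=f_n(X_0)$. Let $\omega$ be the fraction of indices $j\in N(X_0)$ with $\hat y_j\ne y$. By optimality of $f$,
$$(1-\omega)\,\ell(f,y)\le\frac1K\sum_{j\in N(X_0)}\ell(f,\hat y_j)\le\frac1K\sum_{j\in N(X_0)}\ell(y,\hat y_j)\le\omega\ell_\infty .$$
Hence $\ell(f,y)\le2\omega\ell_\infty$. The conditional mean of $\omega$ is at most $(|\mathcal Y|-1)\eta^K$. Bounding the loss by $\ell_\infty$ outside $\Omega$ concludes the proof. $\square$
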